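\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The High-Resolution Distortion of Line--Hyperplane Matching on Real Grassmann Manifolds and Applications to Gaussian Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the plane matching problem in which a uniformly distributed hyperplane of $\R^n$ is matched, in squared chordal distance, to the nearest of $K$ fixed lines. The lower and upper bounds of Dai, Liu and Rider differ here by a factor of six. The main result is that the minimum distortion is $(\pi^2/6+o(1))/(nK^2)$ as $K\to\infty$, uniformly in $n\ge2$. This value is achieved by equally spaced lines in a single two-dimensional plane. For fixed $n\ge3$, codes that spread evenly over the Grassmann manifold are strictly suboptimal as $K\to\infty$. More generally, for each fixed $k>0$ we find the leading term, as $K\to\infty$, of the smallest possible value of $\E\min_{i\le K}|X_i|^k$ for jointly Gaussian standard real variables. This confirms a conjecture of Kunisky to leading order; the conjecture for finite $K$ is not settled. An application to interference nulling over real channels is given.
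\end{abstract}

\section{Introduction}

Let $\G_{n,p}(\mathbb L)$ denote the \emph{Grassmann manifold} of $p$-dimensional subspaces of $\mathbb L^n$, and put $\beta=1$ for $\mathbb L=\R$ and $\beta=2$ for $\mathbb L=\mathbb C$. In the \emph{plane matching} problem of Dai, Liu and Rider \cite{DLR}, a uniformly distributed element of $\G_{n,q}(\mathbb L)$ is represented by the nearest of $K$ codewords in $\G_{n,p}(\mathbb L)$, where $p\le q$. They bound the minimum distortion $D^*(K)$ from below by an ideal covering with metric balls, and from above by random codes. The two bounds merge when the volume exponent $\beta p(n-q)$ tends to infinity.

What happens when this exponent stays small? For $p=q$ that forces the manifold to be small. For $p<q$ it does not, because a metric ball is then a long tube, and two tubes may be forced to cross. It is not clear which bound is closer to the truth, or even whether the codewords should be spread out. We answer these questions in the extreme case $\beta p(n-q)=1$, that is,
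\[
\mathbb L=\R,\qquad p=1,\qquad q=n-1.
\]
For large $n$, the bounds of \cite{DLR} confine the high-resolution value of $nK^2D^*(K)$ to approximately $[\pi/6,\pi]$.

Earlier work comes from three directions. Later studies of unequal dimensional quantization \cite{DRL,PWTC,RBK} rest on the volume of a single ball. In probability, Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} estimated the moments of $\min_i|X_i|$ for Gaussian vectors; for the second moment their constants are again $\pi/6$ and $\pi$. Litvak \cite{Litvak} conjectured that the regular simplex minimizes these moments. Kunisky \cite{Kunisky} disproved this and conjectured that the correlation matrix $\cos(\pi(i-j)/K)$ is the minimizer. He derived that statement from a conjectural volume form of the zone theorem of Jiang and Polyanskii \cite{JP}. In convex geometry, Bakaev and Polyanskii \cite{BP} proved that, among planks of given total width, one central plank covers the most of a Euclidean ball. Integration over concentric balls then gives $nK^2D^*(K)\ge1$, the best earlier converse for large $n$ that we know.

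The contributions of this paper are as follows.
\begin{enumerate}
\item A lower bound is proved for an average, over radii, of the volume left uncovered by many thin metric balls. It is asymptotically sharp and does not depend on the dimension. It confirms Kunisky's conjecture for each fixed positive moment, up to a factor $1+o(1)$ as $K\to\infty$.
\item The distortion rate function satisfies $nK^2D^*(K)\to\pi^2/6$, uniformly in $n$. The limit is achieved by a code lying in one two-dimensional plane.
\item For fixed $n\ge3$, every limit distribution of asymptotically optimal codes is singular. Evenly spread codes lose at least an explicit factor, which tends to $6/\pi$ as $n$ grows.
\end{enumerate}

Section II formulates the problem. Section III states the volume inequality and the three propositions behind it. Section IV derives the quantization bounds, Section V applies them to finite-rate feedback, and Section VI concludes. The longer proofs are in the Appendix.

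\section{Preliminaries}

\subsection{Matching Lines to a Hyperplane}

Let $n\ge2$. Write $\G=\G_{n,1}(\R)$ and let $\mu$ be its invariant probability measure. A line is represented by a unit vector $u$, whose sign never matters. The chordal distance from this line to the hyperplane with unit normal $x$ is $|\ip xu|$. For a code $\mathcal C=\{u_1,\dots,u_K\}$ and $x$ uniform on the unit sphere,
\[
D(\mathcal C)=\E\min_i\ip x{u_i}^2,\qquad D^*(K)=\inf_{|\mathcal C|=K}D(\mathcal C).
\]
The same formulas describe a random line matched to $K$ hyperplanes. A metric ball of small radius $\delta$ has volume $c_n\delta(1+o(1))$, where
\[
c_n=\frac{2\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}.
\]
For fixed $n$, the bounds of \cite{DLR} read
\begin{equation}
\tfrac13(c_nK)^{-2}(1+o(1))\le D^*(K)\le2(c_nK)^{-2}(1+o(1)).\label{eq:old}
\end{equation}

\subsection{Weighted Codes and the Gaussian Form}

The proof needs balls of unequal radii. A \emph{weighted code} consists of unit vectors $u_1,\dots,u_K\in\R^n$, not necessarily distinct, and weights $w_i>0$ with $\sum w_i=1$. Its \emph{mesh} is $\max_iw_i$, and its \emph{distribution} is the measure on $\G$ with mass $w_i$ at $u_i$. Define
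\[
m(x)=\min_i\frac{|\ip x{u_i}|}{w_i},\qquad x\in\R^n.
\]
On the unit sphere, $\{m\ge r\}$ is the set left uncovered by the open metric balls of radii $rw_i$.

Throughout, $g$ is a standard Gaussian vector in $\R^n$. The variable $\chi$ is independent of $g$ and is distributed as the length of a standard Gaussian vector in $\R^3$. An ordinary code has $w_i=1/K$, and homogeneity gives
\begin{equation}
nK^2D(\mathcal C)=\E\,m(g)^2.\label{eq:gauss}
\end{equation}

\begin{example}[The pencil]\label{ex:pencil}
Let $u_i=(\cos\frac{\pi i}K,\sin\frac{\pi i}K,0,\dots,0)$ and $w_i=1/K$. Then $m(g)$ is distributed as $KR\sin\frac{\pi U}{2K}$, where $R$ is the length of a standard planar Gaussian vector and $U$ is independent and uniform on $[0,1]$. Hence
\begin{equation}
D(\mathcal C)=\frac1n\Big(1-\frac K\pi\sin\frac\pi K\Big)\le\frac{\pi^2}{6nK^2}.\label{eq:pencil}
\end{equation}
Moreover, for $k>0$,
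\[
\E\,m(g)^k\longrightarrow\kappa_k\triangleq\Big(\frac\pi2\Big)^k\frac{2^{k/2}\Gamma(1+k/2)}{k+1}.
\]
The duplication formula gives $\kappa_k\,\E\chi^k=(\pi/2)^k\Gamma(k+1)$. Thus $\chi m(g)$ converges in law to an exponential variable of mean $\pi/2$.
\end{example}

\section{Unions of Thin Metric Balls}

The next theorem says that no code of small mesh improves appreciably on the exponential law of Example \ref{ex:pencil}.

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is $\eta>0$, independent of $n$ and $K$, such that every weighted code of mesh at most $\eta$ satisfies
\[
\Pr\big(\chi\,m(g)\ge r\big)\ge e^{-2r/\pi}-\varepsilon\qquad\text{for all }r\ge0.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{cor}\label{cor:gauss}
Fix $k>0$. With the infimum taken over all centered real Gaussian vectors $(X_1,\dots,X_K)$ with unit variances,
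\[
\lim_{K\to\infty}K^k\inf\E\min_i|X_i|^k=\kappa_k.
\]
\end{cor}
\begin{IEEEproof}
Write $X_i=\ip g{u_i}$ and $w_i=1/K$. Then
\[
\E\chi^k\cdot\E\,m(g)^k=\int_0^\infty kr^{k-1}\Pr(\chi m(g)\ge r)\,dr.
\]
Along any sequence with $K\to\infty$, Theorem \ref{thm:main} and Fatou's lemma bound the lower limit of the integral by $(\pi/2)^k\Gamma(k+1)=\kappa_k\E\chi^k$. The pencil attains this value.
\end{IEEEproof}

We now describe the proof of Theorem \ref{thm:main}. A random projection reduces it to fixed $n$, where the distributions of the codes may be assumed to converge weakly to a probability measure $\nu$ on $\G$. Three objects are needed.

The first records the hyperplanes $u^\perp$ that pass near a point. Define a measure $\Lambda$ on $\R^n\times\G$ by
\[
\int F\,d\Lambda=2\int_\G\int_{u^\perp}F(x,u)\,d\mathcal H^{n-1}(x)\,d\nu(u),
\]
where $\mathcal H^{n-1}$ is surface measure. Let $\nu_x$ be the conditional law of $u$ given $x$, multiplied by the density of the absolutely continuous part of the $x$-marginal of $\Lambda$. This is a finite measure on $\G$, defined for almost every $x$. We call it the \emph{local direction measure}.

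The other two objects are functions of a finite measure $\rho$ on $\G$. For a positive definite matrix $A$, put
\[
M_A(\rho)=\int\frac{A^{1/2}uu^TA^{1/2}}{\ip{Au}u}\,d\rho(u),\qquad
\psi(\rho)=\sup_A\prod_{i=1}^n\big(1-\lambda_i(M_A(\rho))\big)_+,
\]
where the $\lambda_i$ are the eigenvalues. Also put
\[
\phi_\rho(\xi)=\frac{|\xi|^2}2-\int|\ip\xi u|\,d\rho(u),\qquad
v(\rho)=(2\pi)^{-n/2}\int_{\R^n}e^{-\phi_\rho^*(y)}\,dy,
\]
where $\phi^*(y)=\sup_\xi(\ip\xi y-\phi(\xi))$. Note that
\[
\phi_\rho^*(y)=\frac12\max_{|\theta|=1}\Big(\ip\theta y+\int|\ip\theta u|\,d\rho\Big)^2\ge\frac{|y|^2}2.
\]
Hence $v\le1$, and $v$ is continuous under weak convergence.

\begin{prop}\label{p:local}
Fix $n$ and $r>0$. For a sequence of weighted codes whose meshes tend to zero and whose distributions converge weakly to $\nu$,
\[
\liminf\Pr(m(g)\ge r)\ge\E\,\psi(r\nu_g).
\]
\end{prop}

\begin{prop}\label{p:compare}
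Every finite measure $\rho$ on $\G$ satisfies $\E\,\psi(\rho/\chi)\ge v(\rho)$. The inequality is strict unless $\rho$ is carried by a single line.
\end{prop}

\begin{prop}\label{p:global}
For every probability measure $\nu$ on $\G$ and every $r>0$,
\[
\E\,v(r\nu_g)\ge e^{-2r/\pi}.
\]
\end{prop}

Proposition \ref{p:local} is a local form of Bang's lemma \cite{Bang}; a global volume estimate in the same spirit appears in \cite{BP}. Proposition \ref{p:compare} uses the linear rescaling of Barthe \cite{Barthe} and Forster \cite{Forster}, and the tangent form of Pr\'ekopa's theorem found in \cite{CK}.

Proposition \ref{p:global} is where the unavoidable crossings of the hyperplanes enter. We count the polynomials divisible by a product of affine forms, and show that all of them are exponentially small on an explicit region. This principle comes from the theory of partial Bergman kernels \cite{SZ,Berman}. Products of linear forms were used for the zone theorem by Ortega-Moreno \cite{OM}.

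\section{Quantization Bounds}

\subsection{The Rate Distortion Tradeoff}

\begin{thm}\label{thm:drf}
There is a sequence $\varepsilon_K\to0$ such that, for all $n\ge2$ and all $K$, matching $\G_{n,n-1}(\R)$ by codes in $\G_{n,1}(\R)$ satisfies
\[
\frac{\pi^2/6-\varepsilon_K}{nK^2}\le D^*(K)\le\frac{\pi^2}{6nK^2}.
\]
\end{thm}
\begin{IEEEproof}
Combine (\ref{eq:gauss}), (\ref{eq:pencil}) and Corollary \ref{cor:gauss}, noting that $\kappa_2=\pi^2/6$.
\end{IEEEproof}

Thus, for fixed $n$, the least code size achieving distortion $D$ is $\pi(6nD)^{-1/2}(1+o(1))$ as $D\to0$.

\subsection{Evenly Spread Codes}

Call a sequence of codes \emph{evenly spread} if its distributions converge weakly to $\mu$.

\begin{thm}\label{thm:spread}
Fix $n\ge3$ and let $\mathcal C_K\subset\G$ be codes of size $K\to\infty$.
\begin{enumerate}
\item If $nK^2D(\mathcal C_K)\to\pi^2/6$, then every weak limit of their distributions is singular with respect to $\mu$.
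\item If the codes are evenly spread, then
\[
\liminf nK^2D(\mathcal C_K)\ge\frac{2(n-1)^2}{(n+1)c_n^2}>\frac{\pi^2}6.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:spread}.
\end{IEEEproof}

The following table compares the constants for $nK^2D$.
\begin{center}
\begin{tabular}{l|cccc}
 & $n=2$ & $n=3$ & $n=4$ & $n\to\infty$\\\hline
Lower bound in (\ref{eq:old}) & 1.645 & 1.000 & 0.822 & $\pi/6$\\
Optimum (Theorem \ref{thm:drf}) & 1.645 & 1.645 & 1.645 & $\pi^2/6$\\
Evenly spread codes, at least & -- & 2.000 & 2.221 & $\pi$\\
Random coding bound in (\ref{eq:old}) & 9.870 & 6.000 & 4.935 & $\pi$
\end{tabular}
\end{center}

Codes maximizing the minimum chordal distance are evenly spread \cite{BHS}. The max-min design criterion, used in \cite{DLR} for $p=q$, is therefore suboptimal here for $n\ge3$. For large $n$ it gains essentially nothing over random coding at high resolution.

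\section{An Application to Interference Nulling with Finite Rate Feedback}

Consider a transmitter with $n\ge2$ antennas, and an unintended receiver whose channel $g$ is a standard real Gaussian vector. This receiver sends back $B$ bits, which select from $2^B$ unit beamforming vectors the one that leaks the least power to it. The mean leakage is $\E\min_i\ip g{u_i}^2$. If the intended receiver has an independent isotropic channel, the law of its gain does not depend on the codebook.

By Theorem \ref{thm:drf}, the least mean leakage is
\[
\big(\pi^2/6+o(1)\big)\,2^{-2B}\qquad(B\to\infty),
\]
whatever the number of antennas. Two antennas achieve it. By Theorem \ref{thm:spread}, evenly spread codebooks lose at least $0.84$ dB in this limit when $n=3$, and the guaranteed loss tends to $2.81$ dB as $n$ grows.

\section{Conclusion}

The high-resolution distortion of plane matching has been determined whenever the volume exponent equals one. For $n\ge3$ it is attained by a pencil and cannot be attained by evenly spread codes. We have not shown that the pencil is exactly optimal for finite $K$, or that it is the only asymptotic optimizer. Nor have we removed the averaging over $\chi$ in Theorem \ref{thm:main}, as the volumetric zone conjecture of \cite{Kunisky} would require.

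\appendix

\subsection{Proof of Proposition \ref{p:local}}

Let $\Omega=\{m\ge r\}$. Pass to a subsequence that realizes the lower limit and along which $1_\Omega$ converges weak-$*$ in $L^\infty(\R^n)$ to a function $\Theta$. The supremum defining $\psi$ may be restricted to a countable dense set of matrices. It therefore suffices to fix $A$ and prove
\begin{equation}
\Theta(x_0)\ge\det\big(I-M_A(r\nu_{x_0})\big)\label{eq:theta}
\end{equation}
for almost every $x_0$ at which $M_A(r\nu_{x_0})\prec I$.

Put $b_i=rw_i/\ip{Au_i}{u_i}$ and
\[
F(x)=\tfrac12\ip{A^{-1}x}x-\sum_ib_i|\ip x{u_i}|.
\]

\emph{Step 1: minimizers are uncovered.} Suppose that $x$ minimizes $F-\ip y\cdot$ on a ball centered at $x$ of radius greater than $\max_i|2b_iAu_i|$. Choose signs $\varsigma_i$ with $\varsigma_i\ip x{u_i}=|\ip x{u_i}|$. Let $F_\varsigma$ be the quadratic function obtained from $F$ by replacing each $|\ip\cdot{u_i}|$ with $\varsigma_i\ip\cdot{u_i}$. Then $F_\varsigma\ge F$, with equality at $x$. So $x$ is a critical point of $F_\varsigma-\ip y\cdot$, which means that
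\begin{equation}
y=A^{-1}x-\sum_i\varsigma_ib_iu_i.\label{eq:crit}
\end{equation}
Reverse the $i$th sign and take $z=-2\varsigma_ib_iAu_i$. The new quadratic also dominates $F$, so
\begin{align*}
0\le F(x+z)-F(x)-\ip yz&\le\tfrac12\ip{A^{-1}z}z+2\varsigma_ib_i\ip{x+z}{u_i}\\
&=2b_i\big(|\ip x{u_i}|-rw_i\big).
\end{align*}
Hence $x\in\Omega$.

\emph{Step 2: there are many minimizers.} Along the sequence, $F$ converges locally uniformly to $F_\infty=\frac12\ip{A^{-1}\cdot}\cdot-h$, where
\[
h(x)=r\int\frac{|\ip xu|}{\ip{Au}u}\,d\nu(u).
\]
The distributional Hessian of $|\ip\cdot u|$ is $2uu^T\mathcal H^{n-1}|_{u^\perp}$. So the absolutely continuous part of the Hessian of $h$ has density
\[
H(x)=r\int\frac{uu^T}{\ip{Au}u}\,d\nu_x(u).
\]
By Alexandrov's theorem \cite[Sec.~6.4]{EG}, the convex function $h$ has a second-order Taylor expansion with Hessian $H(x_0)$ at almost every $x_0$. Fix such a point that is also a Lebesgue point of $\Theta$. The hypothesis of (\ref{eq:theta}) says that $S=A^{-1}-H(x_0)$ is positive definite.

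Fix $0<\eta<1$, let $B$ be the closed ball of radius $R$ about $x_0$, and let
\[
Y=\{\nabla F_\infty(x_0)+Sz_0:\ |z_0|\le(1-\eta)R\}.
\]
For $y\in Y$, the function $F(x_0+z)-\ip yz$ on $|z|\le R$ equals a constant plus $\frac12\ip{S(z-z_0)}{z-z_0}$, up to an error independent of $y$. This error is an arbitrarily small multiple of $R^2$ if $R$ is small and the code is then taken far enough along the sequence. A minimizer over $B$ thus lies within $\eta R/2$ of $x_0+z_0$. Since the mesh tends to zero, Step 1 eventually applies to it.

Consequently the map (\ref{eq:crit}) sends $\Omega\cap B$ onto a set containing $Y$. This map is piecewise affine with Jacobian $1/\det A$, so
\[
\mathrm{vol}(\Omega\cap B)\ge\det(AS)\,(1-\eta)^n\,\mathrm{vol}(B).
\]
Pass to the limit along the sequence, then let $R\to0$ and $\eta\to0$. Since $\det(AS)=\det(I-M_A(r\nu_{x_0}))$, this proves (\ref{eq:theta}).

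\subsection{Proof of Proposition \ref{p:compare}}

Both sides equal one if $\rho=0$. Otherwise let $s>0$ be the total mass of $\rho$. Write $\rho(V)$ for the mass of the lines contained in a subspace $V$, and set
\[
\alpha=\max_{V\ne\{0\}}\fr\ignorespaces{\rho(V)}/{\dim V}.
\]
The maximum exists by upper semicontinuity and compactness. Note that $0<\alpha\le s$.

\begin{lemma}\label{l:scale}
For each $\alpha'>\alpha$ there is a positive definite $A$ with $M_A(\rho)\preceq\alpha'I$.
\end{lemma}
\begin{IEEEproof}
Fix $\alpha<\alpha''<\alpha'$. By compactness there is $\eta\in(0,1)$ such that $\rho\{u:\mathrm{dist}(u,V)\le\eta\}\le\alpha''\dim V$ for every subspace $V$. On the set $0\prec A\preceq I$, consider
\[
L(A)=\int\log\ip{Au}u\,d\rho-\alpha'\log\det A.
\]
Write the eigenvalues of $A$ as $e^{-a_i}$ with $a_i\ge0$. Let $V_t$ be spanned by the eigenvectors with $a_i>t$. If $\mathrm{dist}(u,V_t)>\eta$, then $\ip{Au}u\ge\eta^2e^{-t}$. Integrating the resulting tail bound over $t>0$ gives
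\[
-\int\log\ip{Au}u\,d\rho\le2s\log(1/\eta)+\alpha''\sum_ia_i.
\]
Hence $L(A)\ge(\alpha'-\alpha'')\sum a_i-2s\log(1/\eta)$, and $L$ has a minimizer $A$. For a unit vector $e$ and small $t>0$, the matrix $A^{1/2}(I-tee^T)A^{1/2}$ is admissible. Differentiation at $t=0$ gives $\alpha'-\ip{M_A(\rho)e}e\ge0$.
\end{IEEEproof}

Put $c=\sqrt{2/\pi}$, so that $\chi$ has density $cx^2e^{-x^2/2}$ on $(0,\infty)$. Let $I_k=\int_0^\infty y^ke^{-(y+\alpha)^2/2}dy$. Integration by parts gives $I_{k+1}+\alpha I_k=kI_{k-1}$ for $k\ge1$. Therefore
\[
T\triangleq\E(1-\alpha/\chi)_+=c(I_2+\alpha I_1)=\Pr(|g_1|>\alpha),\qquad
J\triangleq\E(1-\alpha/\chi)_+^2=cI_2.
\]
Let $\sigma\ge1$ solve $\sigma-1/\sigma=c\alpha$, and define
\[
\gamma(\alpha)=c\alpha(\sigma-1)+\log\sigma-\tfrac12(\sigma^2-1).
\]
Then $\gamma(0)=0$ and $\gamma'(\alpha)=c(\sigma-1)\ge0$.

\begin{lemma}\label{l:scalar}
For $\alpha>0$, we have $J/T>e^{-c\alpha}$ and $\log J>-2c\alpha-2\gamma(\alpha)$.
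\end{lemma}
\begin{IEEEproof}
Let $Y>0$ have density proportional to $ye^{-(y+\alpha)^2/2}$. Its mean is $b=I_2/I_1$, and its variance is $\mathsf v=2-b(b+\alpha)$. Moreover $d\mathsf v/d\alpha=-\mathsf k$, where $\mathsf k$ is its third central moment.

We claim that $\mathsf k>0$. The polynomial $Q(y)=(y-b)^2-(\mathsf k/\mathsf v)(y-b)-\mathsf v$ is orthogonal to all affine functions under the law of $Y$, and so has two positive roots. The function $N(y)=y+\alpha-1/y$ is strictly concave. Subtracting its chord through these roots shows that $\E[N(Y)Q(Y)]<0$. Integration by parts gives $\E[N(Y)Q(Y)]=\E Q'(Y)=-\mathsf k/\mathsf v$, which proves the claim.

Thus $b(b+\alpha)$ exceeds its value $c^{-2}$ at $\alpha=0$. The positive root of $x(x+\alpha)=c^{-2}$ is $1/(c\sigma)$, so $1/b<c\sigma$. It follows that
\[
\frac JT=\frac1{1+\alpha/b}>\frac1{1+c\alpha\sigma}=\sigma^{-2}\ge e^{-c\alpha},
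\]
where the last step uses $c\alpha=2\sinh(\log\sigma)$. Finally, $J(0)=1$ and
\[
(\log J)'=-2/b>-2c\sigma=-2c-2\gamma'.
\]
\end{IEEEproof}

\subsubsection{A lower bound for $\E\psi(\rho/\chi)$}
The trace of $M_A(\rho)$ is $s$. Let $\alpha'\downarrow\alpha$ in Lemma \ref{l:scale} and take a limit of the eigenvalues. This gives $\lambda_i\in[0,\alpha]$ with sum $s$ such that $\psi(\rho/\chi)\ge\prod(1-\lambda_i/\chi)_+$.

Write $s/\alpha=1+l+\vartheta$, with $l\ge0$ an integer and $0\le\vartheta<1$. For $\chi>\alpha$, the logarithm of the product is concave in $(\lambda_i)$, so it is smallest at a vertex of the allowed polytope. Hence
\[
\psi(\rho/\chi)\ge(1-\alpha/\chi)_+^{1+l}\,(1-\vartheta\alpha/\chi).
\]
Reweight the law of $\chi$ by $(1-\alpha/\chi)_+/T$. Under the new law, $1-\alpha/\chi$ has mean $J/T$, and the remaining factors are nonnegative and nondecreasing in $\chi$. Chebyshev's association inequality and the weighted arithmetic--geometric mean inequality give
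\begin{equation}
\E\psi(\rho/\chi)\ge T(J/T)^l(1-\vartheta+\vartheta J/T)\ge T(J/T)^{s/\alpha-1}.\label{eq:psi}
\end{equation}

\subsubsection{An upper bound for $v(\rho)$}
Let $\phi_0$ be one of the two reference functions specified below, and let $v_0=(2\pi)^{-n/2}\int e^{-\phi_0^*}$. Let $X$ be the maximizer in the definition of $\phi_0^*(y)$, where $y$ has density proportional to $e^{-\phi_0^*}$. Then
\begin{equation}
\log v(\rho)\le\log v_0+\E(\phi_\rho-\phi_0)(X).\label{eq:tangent}
\end{equation}
To see this, put $\phi_t=(1-t)\phi_0+t\phi_\rho$. The function $\phi_t^*(y)$ is jointly convex in $(t,y)$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, $\log\int e^{-\phi_t^*}$ is concave in $t$. Also $\phi_t^*(y)\ge\phi_0^*(y)-t(\phi_\rho-\phi_0)(X)$. Therefore
\[
\log(v(\rho)/v_0)\le t^{-1}\log\E e^{t(\phi_\rho-\phi_0)(X)},
\]
and letting $t\downarrow0$ gives (\ref{eq:tangent}). The limit is justified because $X$ has Gaussian tails and $\phi_\rho-\phi_0$ grows at most quadratically.

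Let $V$ attain the maximum defining $\alpha$, and put $j=\dim V$.

\emph{Case $j=1$.} Take $V$ as the first axis and $\phi_0(\xi)=|\xi|^2/2-\alpha|\xi_1|$. Then $v_0=T$, and $X$ is distributed as $g$ conditioned on $|g_1|>\alpha$. For every unit vector $u$, the conditional mean $\E[\,|\ip gu|\mid g_1]$ is nondecreasing in $|g_1|$. Hence $\E|\ip Xu|\ge c$. By (\ref{eq:tangent}) and Lemma \ref{l:scalar},
\[
v(\rho)\le Te^{-c(s-\alpha)}\le T(J/T)^{s/\alpha-1}.
\]
The last inequality is strict unless $s=\alpha$, that is, unless $\rho$ is carried by $V$.

\emph{Case $j\ge2$.} Take $\phi_0(\xi)=|\xi_V|^2/(2\sigma^2)+|\xi_{V^\perp}|^2/2$. Then $v_0=\sigma^{-j}$, and $X$ is Gaussian with variance $\sigma^2$ along $V$ and variance one along $V^\perp$. Thus $\E|\ip Xu|$ equals $c\sigma$ for $u\in V$ and is at least $c$ otherwise. By (\ref{eq:tangent}),
\begin{align*}
\log v(\rho)&\le-j\log\sigma+\tfrac j2(\sigma^2-1)-cs-jc\alpha(\sigma-1)\\
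&=-cs-j\gamma(\alpha)\le-cs-2\gamma(\alpha).
\end{align*}
Since $s\ge2\alpha$, Lemma \ref{l:scalar} gives
\[
v(\rho)<Je^{-c(s-2\alpha)}\le T(J/T)^{s/\alpha-1}.
\]
In both cases (\ref{eq:psi}) completes the proof.

\subsection{Proof of Proposition \ref{p:global}}

We first prove an inequality for finitely many directions.

\begin{lemma}\label{l:count}
Let $u_1,\dots,u_K$ be unit vectors, and let $\alpha_j:\R\to[0,\infty)$ be continuous with compact support. For $x\in\R^n$, let $\rho_x$ put mass $\alpha_j(\ip x{u_j})$ at $u_j$. Then
\[
\E\,v(\rho_g)\ge\exp\Big(-\frac1\pi\sum_j\int_\R\alpha_j\Big).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a contact set.} Write $\phi_x=\phi_{\rho_x}$. Call $\xi$ \emph{regular} if $\ip\xi{u_j}\ne0$ for all $j$. Let $\mathcal E$ be the set of $(x,\xi)$ such that $\xi$ is regular and $\phi_x$ lies everywhere on or above its tangent plane at $\xi$.

For fixed $x$, the map $\xi\mapsto y=\nabla\phi_x(\xi)$ is a translation on each component of the regular set. If $(x,\xi)\in\mathcal E$, then $\xi$ attains the supremum defining $\phi_x^*(y)$, and that supremum is $|\xi|^2/2$. Two such points can have the same image only where the convex function $\phi_x^*$ is not differentiable, which is a null set. So the section of $\mathcal E$ at $x$ has Gaussian measure at most $v(\rho_x)$. It suffices to bound from below the standard Gaussian measure of $\mathcal E\subset\R^{2n}$.

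\emph{Step 2: a Gaussian density built from polynomials.} Let $\delta>0$ be small, and set
\[
a=\frac{\delta^2}2,\qquad b=\frac{\delta^3}2,\qquad\tau=\frac{a-b}{a+b},\qquad t=1-\delta^2.
\]
Give $z=x+iy\in\mathbb C^n$ the Gaussian probability measure with density proportional to $e^{-W}$, where $W=|x|^2/(2a)+|y|^2/(2b)$. Norms of holomorphic polynomials refer to this measure.

In one variable, define $h_k$ by $e^{sz-s^2(a-b)/2}=\sum_kh_k(z)s^k/k!$. For real $s,s'$, the inner product of two of these generating functions is $e^{ss'(a+b)}$. Hence the rescaled Hermite polynomials $h_k$ are orthogonal, with squared norms $k!(a+b)^k$. Let $H_k$, $k\in\mathbb N^n$, be their normalized products. Mehler's formula gives, for $0\le\theta\le1$,
\begin{equation}
\sum_k\theta^{|k|}|H_k(z)|^2=(1-\theta^2\tau^2)^{-n/2}\exp\Big[\frac\theta{a+b}\Big(\frac{|x|^2}{1+\theta\tau}+\frac{|y|^2}{1-\theta\tau}\Big)\Big].\label{eq:mehler}
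\end{equation}

For a finite-dimensional space $\mathcal V$ of polynomials, put
\[
B_{\mathcal V}(z)=\sup\{|f(z)|^2:f\in\mathcal V,\ \|f\|\le1\}.
\]
This is the sum of $|f(z)|^2$ over an orthonormal basis, so its mean is $\dim\mathcal V$. Let $\mathcal P_L$ be the space of polynomials of degree at most $L$. Substitute $y=\delta\xi$ and define
\[
\Phi_\delta(x,\xi)=C_\delta e^{-W}(1-t)\sum_{L\ge0}t^LB_{\mathcal P_L}(z)=C_\delta e^{-W}\sum_kt^{|k|}|H_k(z)|^2,
\]
where $C_\delta=\big(\delta(1-t)/(2\pi\sqrt{ab})\big)^n$. This is a probability density. By (\ref{eq:mehler}), it is centered Gaussian with independent coordinates. Their variances are
\[
\frac{a(1+t\tau)}{1-t}=\frac{1+(1-\delta)^2}2\quad\text{for }x,\qquad
\frac{b(1-t\tau)}{\delta^2(1-t)}=1-\frac\delta2\quad\text{for }\xi.
\]
Thus $\Phi_\delta$ converges in $L^1$ to the standard Gaussian density as $\delta\to0$.

\emph{Step 3: imposing zeros.} For $1\le l\le\lfloor(\pi\delta^2)^{-1}\int\alpha_j\rfloor$, choose a real number $\zeta_{j,l}$ with $\int_{-\infty}^{\zeta_{j,l}}\alpha_j=\pi\delta^2l$. Put
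\[
\Pi(z)=\prod_{j,l}(u_j^Tz-\zeta_{j,l}),\qquad N=\deg\Pi.
\]
Define $\Psi_\delta$ by the first formula for $\Phi_\delta$, with $\mathcal P_L$ replaced by its subspace $\Pi\mathcal P_{L-N}$, which is zero for $L<N$. Then $0\le\Psi_\delta\le\Phi_\delta$. Counting dimensions gives
\begin{equation}
\int\Psi_\delta=t^N\longrightarrow\exp\Big(-\frac1\pi\sum_j\int\alpha_j\Big).\label{eq:mass}
\end{equation}
We show next that $\Psi_\delta(x,\xi)\to0$ whenever $\xi$ is regular and $(x,\xi)\notin\mathcal E$. The bound $\Psi_\delta\le\Phi_\delta$ and the $L^1$ convergence of $\Phi_\delta$ then imply $\int_{\mathcal E^c}\Psi_\delta\to0$. The lemma follows from (\ref{eq:mass}) and Step 1.

\emph{Step 4: decay off the contact set.} Fix such a point $(x,\xi)$. There is a vector $e\in\R^n$ with
\[
\phi_x(\xi+e)<\phi_x(\xi)+\ip{\nabla\phi_x(\xi)}e.
\]
For a function $Q$ of a real variable $s$, write
\[
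\Delta Q=\frac{Q(-\eta)+\eta Q(1)}{1+\eta}-Q(0).
\]
Differentiability at $\xi$ allows us to fix a small $\eta>0$ for which $\Delta[\phi_x(\xi+se)]<0$.

Let $f$ be any multiple of $\Pi$ with $\|f\|\le1$. Taking $\theta=1$ in (\ref{eq:mehler}) gives $|f|^2e^{-W}\le(1-\tau^2)^{-n/2}$ everywhere. Put $F(z)=f(z)e^{-z^Tz/(4a)}$, $M=1+1/\delta$, and
\[
G(\lambda)=F\big(x+\delta(i\xi+\lambda e)\big),\qquad\lambda\in\mathbb C.
\]
At a point with imaginary part $\delta\xi'$, we have $|f|^2e^{-W}=|F|^2e^{-M|\xi'|^2}$. Hence
\begin{equation}
\log|G(\lambda)|\le\tfrac M2\,|\xi+(\mathrm{Im}\,\lambda)e|^2+O(\log(1/\delta)).\label{eq:growth}
\end{equation}
In particular, $G$ is bounded on the strip $-\eta\le\mathrm{Im}\,\lambda\le1$.

Let $\mathfrak g$ be the Green function of this strip with pole at $0$, normalized by $\mathfrak g(\lambda)=-\log|\lambda|+O(1)$ and extended by zero outside the strip. Divide $G$ by the Blaschke factors of those zeros in the open strip that are supplied by $\Pi$, and apply the three-lines theorem. By (\ref{eq:growth}),
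\begin{equation}
\log|G(0)|-\tfrac M2|\xi|^2\le M\Delta\big[\tfrac12|\xi+se|^2\big]-\sum_{j,l}\mathfrak g(\lambda_{j,l})+O(\log(1/\delta)).\label{eq:jensen}
\end{equation}
Here the sum is over indices with $\ip e{u_j}\ne0$, and
\[
\lambda_{j,l}=\frac{\zeta_{j,l}-\ip x{u_j}}{\delta\ip e{u_j}}+is_j,\qquad s_j=-\frac{\ip\xi{u_j}}{\ip e{u_j}}\ne0.
\]

By continuity of $\alpha_j$, the counting measure of the real parts of $\lambda_{j,l}$, multiplied by $\delta$, converges on bounded intervals to the constant density
\[
\pi^{-1}\alpha_j(\ip x{u_j})\,|\ip e{u_j}|.
\]
Furthermore,
\[
\int_\R\mathfrak g(\omega+is_j)\,d\omega=\pi\,\Delta\big[|s-s_j|\big].
\]
Both sides vanish if the line is outside the open strip. Otherwise, the Green potential of the line depends only on the height, vanishes at both edges, and has second derivative $-2\pi$ times the unit mass at $s_j$, which gives the formula. Since $\mathfrak g$ is nonnegative and continuous along each of these lines,
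\[
\liminf_{\delta\to0}\ \delta\sum_{j,l}\mathfrak g(\lambda_{j,l})\ge\Delta\Big[\sum_j\alpha_j(\ip x{u_j})\,|\ip{\xi+se}{u_j}|\Big].
\]
Indices with $\ip e{u_j}=0$ contribute zero on the right. Substitution in (\ref{eq:jensen}) yields, at $z=x+i\delta\xi$,
\[
|f(z)|^2e^{-W(z)}\le\exp\Big(\frac2\delta\big(\Delta[\phi_x(\xi+se)]+o(1)\big)\Big),
\]
uniformly in $f$. This is exponentially small in $1/\delta$, while $C_\delta$ is a constant times a power of $\delta$. Hence $\Psi_\delta(x,\xi)\to0$.
\end{IEEEproof}

To deduce Proposition \ref{p:global}, let $k_\varepsilon$ be the density of the first coordinate of a uniform point in the ball of radius $\varepsilon$ in $\R^n$. It is even, continuous and compactly supported. Put
\[
d\nu_x^\varepsilon(u)=2k_\varepsilon(\ip xu)\,d\nu(u).
\]
If $\nu$ consists of finitely many masses $w_j$, Lemma \ref{l:count} with $\alpha_j=2rw_jk_\varepsilon$ gives
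\[
\E\,v(r\nu_g^\varepsilon)\ge e^{-2r/\pi}.
\]
Since $v$ is bounded and weakly continuous, this extends to every probability measure $\nu$.

The measure $\nu_x^\varepsilon$ equals $\Lambda(B\times\cdot)/\mathrm{vol}(B)$, where $B$ is the ball of radius $\varepsilon$ about $x$. Apply the differentiation theorem for Radon measures to a countable dense set of continuous functions on $\G$. It shows that $\nu_x^\varepsilon\to\nu_x$ weakly for almost every $x$ as $\varepsilon\to0$. Bounded convergence completes the proof.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection{Fixed dimension}
Fix $n$ and $r>0$. Every sequence of weighted codes with mesh tending to zero has a subsequence whose distributions converge to some $\nu$. Along it, Fatou's lemma and Propositions \ref{p:local}--\ref{p:global} give
\[
\liminf\Pr(\chi m(g)\ge r)\ge\E\,\psi(r\nu_g/\chi)\ge\E\,v(r\nu_g)\ge e^{-2r/\pi}.
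\]
The probabilities are nonincreasing in $r$, and $e^{-2r/\pi}$ is continuous and tends to zero. Checking a finite grid of values of $r$ therefore proves the theorem with $\eta$ allowed to depend on $n$.

\subsubsection{Arbitrary dimension}
Now take a sequence of weighted codes in arbitrary dimensions, with mesh tending to zero. Fix $d\ge3$. Let $\mathbf G$ be a $d\times n$ matrix of independent standard Gaussian variables, and define a random weighted code in $\R^d$ by
\[
\hat u_i=\frac{\mathbf Gu_i}{|\mathbf Gu_i|},\qquad
\hat w_i=\frac{w_i}{S|\mathbf Gu_i|},\qquad
S=\sum_i\frac{w_i}{|\mathbf Gu_i|}.
\]
Its mesh tends to zero in probability, because
\[
\E\sum_i\frac{w_i^2}{|\mathbf Gu_i|^2}\le\frac{\max_iw_i}{d-2},\qquad
\E\frac1S\le\E\sum_iw_i|\mathbf Gu_i|\le\sqrt d.
\]

Let $g'$ be an independent standard Gaussian vector in $\R^d$. Given $g'$, the vector $\mathbf G^Tg'$ is distributed as $|g'|g$. Moreover $m(\mathbf G^Tg')=\hat m(g')/S$, where $\hat m$ belongs to the new code. Condition on $\mathbf G$, use the result in dimension $d$, and apply Jensen's inequality:
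\[
\liminf\Pr\big(\chi|g'|m(g)\ge r\sqrt d\big)\ge\liminf\E e^{-2r\sqrt dS/\pi}\ge\exp\Big(-\frac{2r}\pi\sqrt d\,\E|g'|^{-1}\Big).
\]
For $\theta>1$, it follows that
\[
\liminf\Pr\big(\chi m(g)\ge r/\theta\big)\ge\exp\Big(-\frac{2r}\pi\sqrt d\,\E|g'|^{-1}\Big)-\Pr\big(|g'|>\theta\sqrt d\big).
\]
The right side tends to $e^{-2r/\pi}$ as $d\to\infty$. Replace $r$ by $\theta r$ and let $\theta\downarrow1$. A finite grid in $r$ again gives the uniform statement.

\subsection{Proof of Theorem \ref{thm:spread}}\label{app:spread}

Pass to a subsequence whose distributions converge to $\nu$. By (\ref{eq:gauss}), Fatou's lemma, the identity $\E\chi^2=3$ and the three propositions,
\begin{align}
\liminf nK^2D(\mathcal C_K)&\ge\int_0^\infty2r\,\E\psi(r\nu_g)\,dr
=\frac13\int_0^\infty2r\,\E\psi(r\nu_g/\chi)\,dr\nonumber\\
&\ge\frac13\int_0^\infty2r\,\E v(r\nu_g)\,dr\ge\frac{\pi^2}6.\label{eq:chain}
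\end{align}
If the left side equals $\pi^2/6$, the strictness statement in Proposition \ref{p:compare} forces $\nu_x$ to be carried by a single line for almost every $x$.

Let $\omega_x$ be the uniform probability measure on the lines in $x^\perp$. For $\nu=\mu$, rotation invariance gives
\[
d\Lambda=c_n|x|^{-1}\,dx\,d\omega_x(u).
\]
Consequently, if $\nu$ has a nonzero absolutely continuous part $f\mu$, then $\nu_x\ge c_n|x|^{-1}f\omega_x$ almost everywhere. The measure on the right is nonzero for a set of $x$ of positive measure, and it has no atoms when $n\ge3$. This proves the first assertion.

For $\nu=\mu$, the matrix $M_I(r\nu_x)$ has one zero eigenvalue and $n-1$ eigenvalues equal to $rc_n/((n-1)|x|)$. The first integral in (\ref{eq:chain}) is therefore at least
\[
\E\int_0^\infty2r\Big(1-\frac{rc_n}{(n-1)|g|}\Big)_+^{n-1}dr=\frac{2(n-1)^2}{(n+1)c_n^2}.
\]
This equals $2$ for $n=3$. Log-convexity of $\Gamma$ gives $c_n^2\le2(n-1)/\pi$, so for $n\ge4$ it is at least $\pi(n-1)/(n+1)\ge3\pi/5$. Both values exceed $\pi^2/6$.

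\end{document}
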